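# Learning Smoothed Low Rank Bayesian Networks of Unbounded Degree from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method that learns binary Bayesian networks with rank $k$ conditional probability tables from observational data alone. For every fixed $k$, it uses polynomial time and samples on every directed acyclic graph, however dense. The guarantee is a smoothed one: the probabilities are bounded away from zero, and the constant and linear coefficients of the tables carry random noise. Both the bound and the noise may be inverse polynomial. The method returns the distribution and a causal order. It also returns the exact parents when a moment matrix is well conditioned, and we prove that this condition cannot simply be dropped. Directions are recovered up to reversals of covered edges into nodes with fewer than $k$ parents. We show that this is exactly the ambiguity of the rank $k$ model. It can be far smaller than Markov equivalence.

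## 1 Introduction

**Motivation.** The conditional probability table (CPT) of a binary node with $m$ parents has $2^m$ rows. Barik and Honorio (2019) proposed to write it as a sum of small tables, each involving at most $k$ variables, and called $k$ the rank. A network of constant rank has a description of polynomial size even when its graph is complete. We ask whether this description can be found efficiently by observing the system.

**Related work.** Score maximization over directed acyclic graphs (DAGs) is NP-hard (Chickering, 1996). Methods based on independence tests (Spirtes et al., 2000) return only a Markov equivalence class. In the worst case they need a number of tests exponential in the in-degree (Mokhtarian et al., 2021). They also rely on faithfulness, which is generic (Meek, 1995) but whose quantitative form often fails (Uhler et al., 2013).

A second line of work orients edges by restricting the mechanisms. Examples are linear models with non-Gaussian noise (Shimizu et al., 2006; Wang and Drton, 2020) or with conditions on the noise variances (Ghoshal and Honorio, 2018). Mesters et al. (2026) prove generic identifiability for linear models with mean independent noise. For discrete data, Gao and Aragam (2021) assume a condition on conditional entropies, which they estimate given whole Markov boundaries. Deng and Aragam (2025) allow arbitrary binary interactions, and recover the Markov equivalence class at the global optimum of a nonconvex program.

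The closest work is Barik and Honorio (2019). They treat rank 2 by repeatedly removing terminal nodes, which they recognize by the Fourier degree of the conditional distribution given all other nodes. They need a black-box that samples this conditional at any chosen assignment. They also assume faithfulness, and assume that every non-terminal node has a nonzero Fourier coefficient of degree two. They close by asking whether low rank networks can be learned from purely observational or interventional data.

We study the observational question through smoothed analysis (Spielman and Teng, 2004). Perturbing first-order parameters and applying polynomial anti-concentration is an idea from supervised learning (Kalai et al., 2009; Chandrasekaran and Klivans, 2025).

**Contribution.** We answer the question for every fixed rank in the smoothed model.

1. **Correctness.** We recover a causal order, up to an equivalence that no method can resolve, together with the distribution (Theorems 1 and 5). On a complete DAG all $n!$ orders are Markov equivalent, yet we find the position of every node except the first $k$.
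2. **Computational efficiency.** The method solves polynomially many linear programs. Its cost does not depend on the degrees or the Markov blankets.
3. **Sample complexity.** It needs only the moments of order at most $7k$, to inverse polynomial accuracy, and one further sample.

We replace the conditional distribution of a node by any low degree polynomial that is consistent with the low order moments. Such polynomials can be far from unique, because the moment matrix can be nearly singular even after smoothing. A pruning rule handles this. If a non-terminal node survives the pruning, Bayes' rule forces a rational function of its last child's parameters to nearly vanish. We show that this function has a pole that cannot cancel, so it is rarely small.

**Table 1.** Methods that apply to binary networks. Here $\Delta$ is the largest in-degree.

| Method | Access | Tables | Main conditions | Cost | Output |
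|---|---|---|---|---|---|
| This paper | Observational | Any fixed rank | Smoothing, positivity | $\mathrm{poly}(n)$ | Order and distribution |
| This paper | Observational | Any fixed rank | Also a well conditioned moment matrix | $\mathrm{poly}(n)$ | DAG up to $k$-equivalence |
| Barik and Honorio (2019) | Black-box | Rank 2 | Faithfulness, Fourier condition | $\mathrm{poly}(n)$ | DAG, except between the last two nodes removed |
| Mokhtarian et al. (2021) | Independence oracle | Any | Faithfulness | $O(n^2+n\Delta^22^\Delta)$ tests | Markov equivalence class |

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ and let $X$ take values in $\{-1,1\}^V$. For a DAG $G$ on $V$, let $\pi_G(i)$ be the parents of $i$, and let $G[S]$ be the subgraph induced by $S$. A node is *terminal* if it has no children. We write $x^T$ for $x$ with the coordinates in $T$ negated.

A function on the cube is a unique linear combination of the monomials $\chi_J(x)=\prod_{j\in J}x_j$. We write $\|f\|_1$ for the sum of the absolute values of its coefficients. Then $\|fg\|_1\le\|f\|_1\|g\|_1$ and $\deg fg\le\deg f+\deg g$.

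**Definition 1 (Bayesian network).** A network on $G$ is a distribution
$$P(x)=\prod_{i\in V}\frac{1+x_i\,p_i(x_{\pi_G(i)})}{2},\qquad |p_i|\le1 .$$
We call the conditional mean $p_i$ the *table* of node $i$.

**Definition 2 (Rank $k$).** A network has rank at most $k$ if every table has degree at most $k-1$.

Equivalently, $P(x_i\mid x_{\pi_G(i)})$ is a sum of functions that each involve $x_i$ and at most $k-1$ parents. This is rank $k$ representability in the sense of Barik and Honorio (2019).

**Definition 3 ($k$-equivalence).** An edge $t\to c$ is *$k$-reversible* if $\pi_G(c)=\pi_G(t)\cup\{t\}$ and $|\pi_G(c)|\le k-1$. Two DAGs are *$k$-equivalent* if a sequence of reversals of such edges turns one into the other.

Without the size restriction, these are the covered edge reversals, which generate Markov equivalence (Chickering, 1995).

Throughout, $k\ge2$ is fixed, and
$$d=k-1,\qquad M=(n+1)^k .$$
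There are fewer than $M$ monomials of degree at most $d$, and at most $M^j$ of degree at most $jk$. The letter $C$ denotes constants that depend only on $k$. Finally, $\kappa(P)$ is the least eigenvalue of the moment matrix $(\mathbb E[\chi_I\chi_J])_{|I|,|J|\le d}$.

## 3 Method and Theoretical Analysis

Let $G$ be an arbitrary DAG. Write each table as
$$p_i(x)=\theta_{i0}+\sum_{j\in\pi_G(i)}\theta_{ij}x_j+(\text{terms of degree at least two}).$$
We make three assumptions, with $\lambda,\sigma\in(0,1/2]$.

**Assumption 1 (Low rank).** The network has rank at most $k$. Its terms of degree at least two are fixed and otherwise arbitrary.

**Assumption 2 (Smoothing).** The coefficients $\theta_{i0},\theta_{ij}$ are independent random variables with densities at most $1/\sigma$. They are drawn once, before any data.

**Assumption 3 (Positivity).** For every possible value of $\theta$, all tables satisfy $|p_i|\le1-\lambda$.

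In particular, all coefficients lie in $[-1,1]$. For an example, take any rank $k$ network, multiply its tables by $1-2\lambda$, and add uniform noise from $[-\lambda/n,\lambda/n]$ to each $\theta_{i0}$ and $\theta_{ij}$. This moves the distribution by $O(n\lambda)$ in total variation. Independent noise on the remaining coefficients is also allowed, since we can condition on it.

Assumption 2 cannot be deleted. The tables $p_i=(x_1+\dots+x_{i-1})/(n+i-1)$ have rank 2 and satisfy $|p_i|\le1/2$. They describe a Pólya urn, which is exchangeable, so the data say nothing about the order.

### 3.1 Problem Description

**Problem 1.** Given independent samples from a network satisfying Assumptions 1–3, recover its directed structure and its distribution in polynomial time, with no restriction on $G$.

### 3.2 Theoretical Result

We first determine how much of the structure can be recovered. All proofs are in Appendix A.

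**Theorem 1.** Two DAGs carry the same set of strictly positive networks of rank at most $k$ if and only if they are $k$-equivalent.

**Removing Nodes.** Fix a topological order $\prec$ of $G$. The algorithm does not know it.

**Definition 4 (Removable nodes).** Let $H=G[S]$. A node $t$ is *light* in $H$ if it has at most $d$ neighbors and its children $c_1\prec\dots\prec c_s$ satisfy
$$\pi_H(c_j)=\pi_H(t)\cup\{t,c_1,\dots,c_{j-1}\}\qquad(1\le j\le s).$$
It is *heavy terminal* if it is terminal and has more than $d$ parents. In either case it is *removable*.

Every terminal node is removable. Start from $S=V$ and repeatedly delete the removable node of $G[S]$ with the smallest label. We call the resulting sequence of sets the *chain*. It depends only on $G$. Let $G'$ be the DAG in which the parents of each node are its neighbors at the time of its deletion.

**Lemma 1.** The graph $G'$ is $k$-equivalent to $G$. For every $S$ in the chain, the law of $X_S$ is a network of rank at most $k$ on $H=G[S]$. Its tables satisfy $|r_c|\le1-\lambda$ and
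$$r_c(x)=\theta_{c0}+\sum_{j\in\pi_H(c)}\theta_{cj}x_j+b_c(x),\tag{1}$$
where neither $b_c$ nor the law of $(X_j)_{j\prec c}$ depends on the coefficients displayed in (1).

For the rest of this subsection, $S$ is in the chain, $H=G[S]$ and $t\in S$. Our tests use thresholds $\gamma,w,\tau\in(0,1)$, empirical expectations $\hat{\mathbb E}$, and one further sample $\xi\sim P$, the *probe*. We call the data *accurate* if
$$|\hat{\mathbb E}\chi_J-\mathbb E\chi_J|\le\tau/M\qquad\text{for all }|J|\le7k .$$
The exceptional events in Theorems 2–4 concern only $\theta$ and $\xi$. Outside them, the conclusions hold for all accurate data.

**Analyzing Light Nodes.** Light nodes are a special case of the removable variables of Mokhtarian et al. (2021), and we adapt their test. For distinct nodes $a,b$ outside a set $I$, let $\mathrm{dep}(a,b\mid I)$ be the determinant of the $2\times2$ matrix
$$\big(P(X_a=x_a,\ X_b=x_b,\ X_I=\mathbf 1)\big)_{x_a,x_b}.$$
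It vanishes if $X_a$ and $X_b$ are independent given $X_I$. We declare $a,b$ dependent given $I$ if its empirical value exceeds $\gamma/2$ in absolute value, and independent otherwise.

The *local test* accepts $t$ with a set $U\subseteq S\setminus\{t\}$, $|U|\le d$, if:

- **(L1)** $t$ and $y$ are declared independent given $U$, for all $y\in S\setminus(U\cup\{t\})$;
- **(L2)** $a$ and $b$ are declared dependent given $I$, whenever $t\in\{a,b\}\cup I\subseteq U\cup\{t\}$.

It tries all such $U$ and rejects if none works.

**Theorem 2.** Let $\tau\le\gamma/8$. Outside an event of probability at most $Cn^2M\sigma^{-(k+2)}\gamma^{1/(2k+2)}$, the following holds for all $S$ in the chain and all $t\in S$. The local test accepts $t$ with $U$ if and only if $t$ is light in $H$ and $U$ is its set of neighbors.

**Analyzing Terminal Nodes.** For $U\subseteq S\setminus\{t\}$, let $K(U)$ be the polytope of polynomials $q(x_U)$ of degree at most $d$, with coefficients in $[-1,1]$, such that
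$$|q(\xi^T)|\le1-\lambda\qquad\text{for all }T\subseteq V,\ |T|\le k,\tag{2}$$
$$|\hat{\mathbb E}[(X_t-q)\chi_J]|\le\tau\qquad\text{for all }J\subseteq S\setminus\{t\},\ |J|\le6k.\tag{3}$$
The sets $J$ in (3) are not restricted to $U$. Call a nonempty set $T\subseteq U$ with $|T|\le d$ *idle* if
$$|q(\xi)-q(\xi^T)|<w\qquad\text{for every }q\in K(U).$$

The *pruning test* starts from $U=S\setminus\{t\}$. While $K(U)$ is nonempty and an idle set exists, it deletes one such set from $U$. It accepts if, at the end, $K(U)\ne\emptyset$ and $|U|>d$.

**Theorem 3.** Let $t$ be heavy terminal in $H$. Outside an event of probability at most $Mw/\sigma$, the pruning test accepts $t$, and its final set $U$ has the following properties.

1. $U\supseteq\pi_H(t)$, and $|r_t(\xi)-r_t(\xi^{\{j\}})|\ge w$ for all $j\in\pi_H(t)$.
2. Every $q\in K(U)$ satisfies $\mathbb E(q-r_t)^2\le4M\tau$.
3. If $\kappa(P)>16M^2\tau/w^2$, then $U=\pi_H(t)$.

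**Analyzing Non-Terminal Nodes.** The next theorem is the central step. Its bound involves neither the degrees nor $\kappa(P)$.

**Theorem 4.** Let $t$ be non-terminal in $H$. The pruning test rejects $t$ outside an event of probability at most
$$\frac{CM^5}{(\lambda\sigma)^{k+1}w^2}\;\tau^{1/2^{k+2}} .$$

### 3.3 Algorithm

Put $\lambda'=(\lambda/2)^k$.

**Algorithm 1: learnNetwork$(V)$**

1. Compute the empirical moments of order at most $7k$ from $N$ samples. Draw the probe $\xi$. Set $S\leftarrow V$.
2. Go through $t\in S$ by increasing label. Run the local test, and if it rejects, run the pruning test. Stop at the first accepted node $t$, with its set $U$. If there is none, report failure.
3. Set $\hat\pi(t)\leftarrow U$.
4. If the local test accepted, let $\hat p_t$ be the empirical conditional mean of $X_t$ given $X_U$. Otherwise let $\hat p_t$ be any element of $K(U)$. Truncate its values to $[-1+\lambda',1-\lambda']$.
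5. Delete $t$ from $S$. If $S\neq\emptyset$, return to step 2.
6. Output the reverse of the deletion order, the graph $\hat G$ with parent sets $\hat\pi$, and the network $\hat P$ with tables $\hat p_t$.

## 4 Analysis in Finite Sample Regime

### 4.1 With Observational Data Only

**Theorem 5 (Main theorem).** Fix $k\ge2$ and let $\epsilon,\delta\in(0,1/2]$. Let $G$ be any DAG, and suppose Assumptions 1–3 hold. With the parameters of Appendix B, Algorithm 1 uses $\mathrm{poly}(n,1/\lambda,1/\sigma,1/\epsilon,1/\delta)$ samples and time. With probability at least $1-\delta$ over $\theta$ and the samples, the following hold for a DAG $G'$ that is $k$-equivalent to $G$.

1. The output order is a topological order of $G'$, and $\hat G$ contains $G'$.
2. $\mathrm{KL}(P\,\|\,\hat P)\le\epsilon$.
3. If $\kappa(P)\ge\epsilon$, then $\hat G=G'$.

If $G$ has no $k$-reversible edge, then $G'=G$.

**Recovering the Exact Parents.** Only part 3 involves $\kappa(P)$, which can be estimated from the data. Barik and Honorio (2019) impose a similar condition on pairwise moments when they use observational data. It often holds automatically.

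**Lemma 2.** If $P(x_i\mid x_{V\setminus\{i\}})\ge\rho$ for all $i$ and $x$, then $\kappa(P)\ge\rho^d/M^3$. If $k=2$, then $\kappa(P)\ge\lambda/(2n+2)$ on every DAG.

For instance, suppose $\sum_c\max_x|p_c(x)-p_c(x^{\{i\}})|\le L$ for every $i$. Bayes' rule gives $\rho\ge(\lambda/2)e^{-L/\lambda}$. For constant $\lambda$, exact recovery is therefore polynomial when $L=O(\log n)$. This covers logarithmic out-degree with arbitrary in-degree, and also complete graphs with weak edges.

In general, some condition is necessary.

**Theorem 6.** There are absolute constants $k_0$ and $a_0>0$ with the following property. For infinitely many $n$, there are two smoothed networks satisfying Assumptions 1–3 with $k=k_0$, $\lambda=1/3$ and $\sigma=n^{-3}$, such that:

- one graph is obtained from the other by adding an edge;
- the two laws of $\lfloor\exp(n^{a_0})\rfloor$ samples, averaged over $\theta$, are at total variation distance $o(1)$.

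So the causal order can be easy to learn even when the parent sets need superpolynomially many samples.

**Sample and Time Complexity.** Both are at most $C\,(n/(\lambda\sigma\epsilon\delta))^{2^{O(k)}}$. See Appendix B.

### 4.2 With Access to a Black-Box

The black-box of Barik and Honorio (2019) samples any node given any assignment to other nodes. It removes the condition on $\kappa(P)$.

**Corollary 1.** Under Assumptions 1–3, polynomial time and polynomially many black-box samples suffice to output a DAG that is $k$-equivalent to $G$, with probability at least $1-\delta$.

**Concluding Remarks.** After smoothing, low rank is enough to learn a causal order efficiently from observations, with no sparsity at all. Our polynomial bounds are large. For sparse networks of rank 2, the query bound of Barik and Honorio (2019) is much smaller. We do not know whether the exponent $2^{O(k)}$ can be lowered to $O(k)$.

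## Appendix

## A Detailed Proofs of Theorems and Lemmas

We use two standard tools. For a real polynomial $F$, let $\|F\|$ be its largest coefficient in absolute value.

**Fact 1 (Brudnyi and Ganzburg, 1973).** Let $F\neq0$ have degree at most $r$, and let $\mathcal K\subset\mathbb R^m$ be a convex body. The set where $|F|\le\eta\sup_{\mathcal K}|F|$ occupies at most a fraction $4m\eta^{1/r}$ of $\mathcal K$.

By equivalence of norms, if $\phi\in[-1,1]^m$ has independent coordinates with densities at most $1/\sigma$, then
$$\Pr\big(|F(\phi)|\le\eta\|F\|\big)\le C_{m,r}\,\sigma^{-m}\eta^{1/r}.\tag{4}$$

**Fact 2 (Christoffel function).** Let $\nu$ be a strictly positive law on a cube of dimension at most $n$, and let $j\ge1$. There is a function $\Gamma\ge0$ with $\mathbb E_\nu\Gamma\le M^j$ such that
$$f(y)^2\le\Gamma(y)\,\mathbb E_\nu f^2\qquad\text{for all $y$ and all $f$ of degree at most $jk$.}$$

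Indeed, take $\Gamma=\sum_ie_i^2$ for an orthonormal basis $(e_i)$ of these polynomials in $L^2(\nu)$, and apply Cauchy–Schwarz.

Given $S$ and $t$, call a polynomial $q(x_{S\setminus\{t\}})$ a *certificate* if it has degree at most $d$, has coefficients in $[-1,1]$, and satisfies
$$|\mathbb E[(X_t-q)g]|\le2\tau\|g\|_1\qquad\text{for all }g(x_{S\setminus\{t\}})\text{ of degree at most }6k.\tag{5}$$
This property depends on $\theta$ but not on the samples. Since $\|x_t-q\|_1\le M$, on accurate data every element of every $K(U)$ is a certificate.

### A.1 Proof of Theorem 1

Reversing a covered edge $t\to c$ refactorizes the joint conditional law of $(X_t,X_c)$ and leaves all other tables unchanged. If the edge is $k$-reversible, the two new tables have at most $d$ arguments, and so degree at most $d$. This proves the "if" direction. It is the only direction used in the other proofs.

For the converse we use Theorem 5. The positive networks of rank at most $k$ on a DAG are parametrized bijectively by an open set of coefficient vectors. The distribution is a polynomial function of the coefficients, and the coefficients are smooth functions of the distribution. Suppose $G_1$ and $G_2$ carry the same networks. Then the change of parameters is a diffeomorphism. It fixes the origin, which represents the uniform distribution.

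Put the uniform prior on a small cube around the origin in each parameter space. Viewed as laws on distributions, the two priors dominate a common measure of some mass $a>0$. After conditioning on the higher order coefficients, both satisfy Assumptions 1–3 with a common $\lambda$ and $\sigma$. Also $\kappa(P)\ge\lambda^n$, because $P(x)\ge\lambda^n2^{-n}$.

Run Algorithm 1 with $\epsilon=\lambda^n$ and $\delta<a/2$. Under the common measure, each of the two failure events has mass less than $a/2$. So some output is $k$-equivalent to both $G_1$ and $G_2$. ∎

### A.2 Proof of Lemma 1

For $S$ in the chain, let $G_S$ consist of $G[S]$ together with the edges of $G'$ into deleted nodes. We show by induction that $G_S$ is $k$-equivalent to $G$. We have $G_V=G$, and deleting a terminal node does not change the graph.

Let the deleted node $t$ be light. Reverse $t\to c_1,\dots,t\to c_s$ in this order. Just before the $j$th reversal, the parents of $t$ are $\pi_H(t)\cup\{c_1,\dots,c_{j-1}\}$. So the edge is covered, and $c_j$ has $|\pi_H(t)|+j\le d$ parents. The resulting graph is $G_{S\setminus\{t\}}$. This completes the induction, and $G_\emptyset=G'$.

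By the "if" direction of Theorem 1, $P$ has rank at most $k$ on $G_S$. No edge of $G_S$ enters $S$ from outside. Hence $X_S$ has rank at most $k$ on $G[S]$.

Since $\prec$ is a topological order of both $G$ and $G[S]$,
$$r_c=\mathbb E[X_c\mid X_j:j\in S,\ j\prec c]=\mathbb E[p_c\mid X_j:j\in S,\ j\prec c].$$
The law of the nodes preceding $c$ does not involve the table of $c$. This gives (1) and the bound on $|r_c|$. ∎

### A.3 Proof of Theorem 2

**Step 1. The required dependences are visible.** Let $|I|\le d$. Suppose that $a,b$ are adjacent in $G$, or have a common child in $I$. In the first case let $a\to b$ be the edge and put $s=b$. In the second case let $s$ be the common child. Put $J=(I\cup\{a,b\})\setminus\{s\}$, so that $|J|\le k$.

The free variables are $\theta_{i0}$ for $i\in J$, the coefficient $\theta_{sa}$, and in the second case $\theta_{sb}$. Condition on all other coefficients. Then $\mathrm{dep}(a,b\mid I)$ is a polynomial of degree at most $2k+2$ in at most $k+2$ variables.

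The probability $P(x_{J\cup\{s\}})$ is affine in each $\theta_{i0}$. Its coefficient of $\prod_{i\in J}\theta_{i0}$ is
$$\prod_{i\in J}\frac{x_i}{2}\cdot\frac{1+x_s\,m(x_J)}{2}.$$
Here $m(x_J)$ is the mean of $p_s$ in the network where the nodes of $J$ are replaced by the constants $x_J$. In the first case, $m$ equals $\theta_{sa}x_a$ plus a term without free variables. In the second, it equals $\theta_{sa}x_a+\theta_{sb}x_b$ plus such a term.

The coefficient of $\prod_{i\in J}\theta_{i0}^2$ in the determinant is therefore, in the two cases,
$$-4^{-|J|}\,\frac{m_+-m_-}{2}\qquad\text{and}\qquad 4^{-|J|}\,\frac{(1+m_{++})(1+m_{--})-(1+m_{+-})(1+m_{-+})}{4}.$$
The subscripts give $x_a$, respectively $(x_a,x_b)$. The first expression has coefficient $-4^{-|J|}$ on $\theta_{sa}$. The second has coefficient $-4^{-|J|}$ on $\theta_{sa}\theta_{sb}$. So the determinant has norm at least $4^{-k}$.

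Apply (4) and a union bound over at most $n^2M$ triples. Outside an event of the stated probability, all these determinants are at least $\gamma$ in absolute value.

A marginal probability is a signed average of moments. On accurate data, each determinant is thus estimated within $4\tau/M<\gamma/2$. So all the triples above are declared dependent, and every true conditional independence that we test is declared independent.

**Step 2. Light nodes pass.** Let $t$ be light with neighbor set $U$. Then $U$ is its Markov blanket in $H$, which gives (L1). In (L2), the nodes $a,b$ are adjacent unless both are parents of $t$. In that case $t\in I$ is a common child.

**Step 3. Nothing else passes.** Suppose $t$ is accepted with $U$. By (L1) and Step 1, $U$ contains all neighbors of $t$ in $H$, and then also all other parents of its children. So $U$ contains its Markov blanket.

Suppose some $y\in U$ is not adjacent to $t$.

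- If $y\prec t$, then $t$ and $y$ are independent given $\pi_H(t)$.
- If $y\succ t$, restrict $H$ to the nodes $\preceq y$. There, $y$ is outside the Markov blanket $I\subseteq U$ of $t$. So $t$ and $y$ are independent given $I$.

Both cases contradict (L2). Hence $U$ is the set of neighbors, and $\pi_H(c_j)\subseteq\pi_H(t)\cup\{t,c_1,\dots,c_{j-1}\}$ for each child $c_j$. If a node of the right side were missing from $\pi_H(c_j)$, it would be independent of $c_j$ given $\pi_H(c_j)$. As $t\in\pi_H(c_j)$, this again contradicts (L2). So $t$ is light. ∎

### A.4 Proof of Theorem 3

Let $T$ contain a parent $j\in\pi_H(t)$. By (1), $r_t(\xi)-r_t(\xi^T)$ equals $2\theta_{tj}\xi_j$ plus a term not involving $\theta_{tj}$. It depends on $\xi$ only through coordinates preceding $t$, which are independent of $\theta_{tj}$. So its absolute value is below $w$ with probability at most $w/\sigma$. Exclude this event for all such $T$ with $|T|\le d$.

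Since $t$ is terminal, $\mathbb E[X_t\mid X_{S\setminus\{t\}}]=r_t$. On accurate data, $r_t\in K(U)$ whenever $U\supseteq\pi_H(t)$. By induction, no idle set ever contains a parent. So the test accepts and part 1 holds.

For $q\in K(U)$, inequality (5) gives part 2:
$$\mathbb E(r_t-q)^2=\mathbb E[(X_t-q)(r_t-q)]\le4M\tau .$$

Consequently $\|q-r_t\|_1^2\le4M^2\tau/\kappa(P)$. Under the hypothesis of part 3, any non-parent $j\in U$ would satisfy $|q(\xi)-q(\xi^{\{j\}})|\le2\|q-r_t\|_1<w$ for all $q\in K(U)$. Then $\{j\}$ would be idle, which is impossible at the end of the test. ∎

### A.5 Proof of Theorem 4

Let $c$ be the last child of $t$ in $H$ under $\prec$. Suppose the test accepts, with final set $U$. We show that one of a small number of unlikely events must then occur. These events are defined without reference to $U$.

**Step 1. No node after $c$ survives.** Fix $z\in S$ with $z\succ c$. Let $q=q_0+q_1x_z$ be a certificate, where $q_0,q_1$ involve only nodes preceding $z$. Since $z$ is not a child of $t$, the polynomial $g=q_1(x_z-r_z)$ does not involve $x_t$. It has degree at most $2d$, and $\|g\|_1\le M^2$. Conditioning on the nodes of $S$ before $z$ gives
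$$\mathbb E[(X_t-q)g]=-\mathbb E[q_1^2(1-r_z^2)].$$
So $\mathbb Eq_1^2\le2M^2\tau/\lambda$ by (5).

If some such certificate has $|q(\xi)-q(\xi^{\{z\}})|\ge w$, then $|q_1(\xi)|\ge w/2$. Fact 2, with $\nu=P$ and $j=1$, then gives $\Gamma(\xi)\ge\lambda w^2/(8M^2\tau)$. By Markov's inequality this has probability at most
$$8M^3\tau/(\lambda w^2).\tag{6}$$

Exclude this event. If the last node $z$ of $U$ came after $c$, then $\{z\}$ would be idle. Hence every node of $U$ is $\preceq c$.

**Step 2. Reduction to a small cube.** Let $Z$ consist of the last $d$ nodes of $(U\cup\pi_H(c))\setminus\{t,c\}$. It exists because $|U|>d$. Put
$$W=Z\cup\{j\in S\setminus\{t\}:j\text{ precedes every node of }Z\},\qquad Z'=Z\setminus\pi_H(c).$$
Then $U\subseteq W\cup\{c\}$ and $Z'\subseteq U$. Moreover,
$$\text{all nodes of $W$ precede $c$},\qquad\pi_H(c)\subseteq W\cup\{t\}.\tag{7}$$
Let $Y$ be the set of assignments to $W\cup\{c\}$ that agree with $\xi$ on $W\setminus Z$. It is a cube of dimension $k=d+1$.

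No nonempty $T\subseteq Z'$ is idle. So each has a witness $q_T\in K(U)$ with $|q_T(\xi)-q_T(\xi^T)|\ge w$. We need one witness for all $T$. If there are at least two sets $T$, take a uniformly random convex combination $q$ of the $q_T$. By Fact 1 with $r=1$, each difference $|q(\xi)-q(\xi^T)|$ is below
$$w'=w/4^{d+2}$$
with probability at most $2^{-d}/4$. So a single $q\in K(U)$ has all these differences at least $w'$. With fewer than two sets $T$, this is immediate.

Using (2), we conclude that the following event occurs.

> $\mathcal B_Z$: there are a certificate $q(x_{W\cup\{c\}})$ and a point $o\in Y$ such that $|q|\le1-\lambda$ on $Y$, and $|q(o)-q(o^T)|\ge w'$ for all nonempty $T\subseteq Z'$.

There are at most $M$ choices of $Z$. It remains to bound $\Pr(\mathcal B_Z)$ for a fixed $Z$ satisfying (7).

Let $\phi$ consist of $\theta_{c0}$, $\theta_{ct}$, and $\theta_{cj}$ for $j\in Z\cap\pi_H(c)$. It has at most $k+1$ coordinates. Condition on all other coefficients. Then $\phi$ is independent of $\xi_W$, and $\mathcal B_Z$ depends only on $\phi$ and $\xi_{W\setminus Z}$.

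**Step 3. Certificates for different $\phi$ obey Bayes' rule.** Write $r_c=u+vx_t$, where $u,v$ are functions of $x_W$. For an assignment $y$ to $W\cup\{c\}$, put
$$L_\pm(y)=1+y_c\big(u(y)\pm v(y)\big)\in[\lambda,2],\qquad\mu_\pm(y)=P(X_t=\pm1,\ X_W=y_W).$$
The functions $\mu_\pm$ do not depend on $\phi$. Neither does the probability law $\nu=(\mu_++\mu_-)/2$.

Let $q(x_{W\cup\{c\}})$ be a certificate for $\phi$. Put $A=L_+(1-q)$ and $B=L_-(1+q)$. For any $g(y)$,
$$\langle g\rangle:=\mathbb E[(X_t-q)g]=\frac12\sum_yg\,(\mu_+A-\mu_-B).$$
Let $q^*(x_{W\cup\{c\}})$ be a certificate for another value $\phi^*$, and define $L_\pm^*,A^*,B^*,\langle\cdot\rangle^*$ in the same way. Put
$$R=AB^*-A^*B.$$
Expanding the right side below gives the identity
$$\mathbb E_\nu R^2=\langle R\,(A^*+B^*)\rangle-\langle R\,(A+B)\rangle^* .$$

Each of $A,B,A^*,B^*$ has degree at most $2k$ and $\|\cdot\|_1$-norm at most $M^2$. So $\deg R\le4k$, and the two test functions have degree at most $6k$ and norm at most $4M^6$. By (5),
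$$\mathbb E_\nu R^2\le16M^6\tau .$$

Let $\Gamma$ be the function of Fact 2 for $\nu$ and $j=4$. It does not depend on $\phi$. The nodes of $Z$ come last in $W$. So, given its coordinates in $W\setminus Z$, every point of $Y$ has conditional $\nu$-probability at least $(\lambda/2)^k$. Hence $\mathbb E_\xi\max_Y\Gamma\le(2/\lambda)^kM^4$. Outside an event for $\xi_{W\setminus Z}$ of probability at most
$$(2/\lambda)^kM^4\tau^{1/2},\tag{8}$$
we have $\max_Y\Gamma\le\tau^{-1/2}$. Fix such a value of $\xi_{W\setminus Z}$. Then, for all $\phi,\phi^*$ and all their certificates in the variables $W\cup\{c\}$,
$$|R(y)|\le4M^3\tau^{1/4}\qquad(y\in Y).\tag{9}$$

**Step 4. One polynomial is small at every bad $\phi$.** Let $\Omega$ be the set of $\phi$ for which $\mathcal B_Z$ holds. If $\Omega$ is empty, there is nothing to prove. Otherwise fix $\phi^*\in\Omega$ with witnesses $q^*$ and $o$.

On $Y$ we have $A^*,B^*\in[\lambda^2,4]$. So the numbers
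$$\psi_y=\frac{B^*(y)-A^*(y)}{B^*(y)+A^*(y)}\qquad\text{satisfy}\qquad1-\psi_y^2\ge\lambda^2/4 .$$
They are now constants. For $y\in Y$, define two affine functions of $\phi$:
$$D_y=y_c+u(y)+\psi_y\,v(y),\qquad E_y=\psi_yD_y+(1-\psi_y^2)\,v(y).$$
By (1), $v(y)$ equals $\theta_{ct}$ plus a constant, and
$$D_y=\theta_{c0}+\psi_y\theta_{ct}+\sum_{j\in Z\cap\pi_H(c)}y_j\theta_{cj}+\text{constant}.\tag{10}$$
Also $y_cD_y=\frac{1+\psi_y}2L_++\frac{1-\psi_y}2L_-\in[\lambda,2]$ for every possible $\phi$. In particular, the constant in (10) is at most $C$ in absolute value.

Let $\phi\in\Omega$ have witness $q$. Substituting the definitions gives
$$R(y)=y_c\,\big(A^*(y)+B^*(y)\big)\,\big(E_y-q(y)D_y\big).$$
By (9), $|E_y-q(y)D_y|\le2M^3\tau^{1/4}/\lambda^2$ on $Y$. Define
$$F(\phi)=\sum_{y\in Y}\chi_{Z\cup\{c\}}(y)\,E_y\prod_{y'\in Y\setminus\{y\}}D_{y'} .$$
This polynomial has degree at most $2^k$, and it does not depend on $q$.

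Since $q$ has degree at most $d$ and $Y$ has dimension $d+1$, we have $\sum_{y\in Y}\chi_{Z\cup\{c\}}(y)q(y)=0$. So we may replace $E_y$ by $E_y-q(y)D_y$ in the formula for $F$. This gives
$$|F(\phi)|\le CM^3\tau^{1/4}/\lambda^2\qquad\text{for all }\phi\in\Omega.\tag{11}$$

**Step 5. The polynomial is not small.** In $F$, substitute for $\theta_{c0}$ the affine function of the other variables that makes $D_o=0$. This is a formal substitution, and it need not give a valid table. Its coefficients are bounded by $C$, so it increases the norm by at most a factor $C$. Every summand with $y\ne o$ vanishes. By (10), what remains is
$$\pm(1-\psi_o^2)\,v(o)\prod_{y\ne o}(D_y-D_o).$$
The factor $(1-\psi_o^2)v(o)$ has norm at least $\lambda^2/4$. For the other factors there are three cases.

*Case 1: $y$ and $o$ differ at some $j\in Z\cap\pi_H(c)$.* The coefficient of $\theta_{cj}$ in $D_y-D_o$ is $\pm2$.

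*Case 2: $y_c\ne o_c$.* At $\phi^*$, the values $D_y$ and $D_o$ have opposite signs and absolute values at least $\lambda$. So $\|D_y-D_o\|\ge\lambda/C$.

*Case 3: $y=o^T$ for a nonempty $T\subseteq Z'$.* Then $L^*_\pm(y)=L^*_\pm(o)$. From the definition of $\psi$,
$$\operatorname{artanh}\psi_y=\operatorname{artanh}q^*(y)+\tfrac12\log\big(L^*_-(y)/L^*_+(y)\big).$$
Hence $|\operatorname{artanh}\psi_y-\operatorname{artanh}\psi_o|\ge|q^*(y)-q^*(o)|\ge w'$. The mean value theorem gives $|\psi_y-\psi_o|\ge\lambda^2w'/4$. This difference is the coefficient of $\theta_{ct}$ in $D_y-D_o$.

For a bounded number of affine factors in a bounded number of variables, the norm of the product is at least $1/C$ times the product of the norms. This follows by compactness, because a product of nonzero polynomials is nonzero. Therefore
$$\|F\|\ge(\lambda^2w)^{2^k}/C .$$

Combine this with (11) and (4). Using $2^k\ge4$, we get
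$$\Pr(\phi\in\Omega)\le\frac{CM\,\tau^{1/2^{k+2}}}{\sigma^{k+1}\lambda^3w}.\tag{12}$$
Summing (8) and (12) over $Z$ and adding (6) proves the theorem. ∎

### A.6 Proof of Theorem 5

The chain does not depend on $\theta$ or on the data, and it has at most $n^2$ pairs $(S,t)$. With the parameters of Appendix B, each of the following has probability at most $\delta/4$:

- the data are not accurate;
- the exceptional event of Theorem 2 occurs;
- the exceptional event of Theorem 3 occurs for some pair;
- the exceptional event of Theorem 4 occurs for some pair.

Suppose none occurs. On a set $S$ of the chain, the local test accepts exactly the light nodes. Any other node is either heavy terminal, and the pruning test accepts it, or non-terminal, and the pruning test rejects it. So the accepted nodes are exactly the removable ones. By induction, the algorithm follows the chain.

Light nodes receive exactly their parents in $G'$, and heavy terminal nodes receive a superset. With Lemma 1, this proves part 1. Part 3 follows from Theorem 3, since $16M^2\tau/w^2<\epsilon$.

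For part 2, let $t$ be deleted from $S$ and put $p'_t=\mathbb E[X_t\mid X_{S\setminus\{t\}}]$. These are the tables of $P$ on $G'$. Every assignment to at most $k$ nodes has probability at least $\lambda'$, by the chain rule along $\prec$. So for light $t$ we have $|p'_t|\le1-\lambda'$, and the empirical table is uniformly within $4\tau/\lambda'$ of $p'_t$. For heavy terminal $t$ we have $|p'_t|\le1-\lambda$, and Theorem 3 bounds the mean squared error by $4M\tau$. Truncation does not increase either error.

Bounding the KL divergence of each table by its $\chi^2$ divergence, and using $\tau\le\lambda'^2$,
$$\mathrm{KL}(P\,\|\,\hat P)\le\sum_t\mathbb E\,\frac{(p'_t-\hat p_t)^2}{1-\hat p_t^2}\le\frac{n}{\lambda'}\Big(4M\tau+\frac{16\tau^2}{\lambda'^2}\Big)\le\frac{20nM\tau}{\lambda'}\le\epsilon .$$
The bounds on samples and time are in Appendix B. ∎

### A.7 Proof of Lemma 2

Let $f=\sum_J\hat f(J)\chi_J$ have degree at most $d$, and put $\partial_Jf=\sum_{I\supseteq J}\hat f(I)\chi_{I\setminus J}$. This is the uniform average of $f\chi_J$ over the coordinates in $J$. Given the other coordinates, each assignment to $J$ has probability at least $\rho^{|J|}$. So $\mathbb E(\partial_Jf)^2\le\rho^{-d}\,\mathbb Ef^2$.

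Taylor's formula gives $\hat f(J)=\sum_{I\supseteq J}(-1)^{|I\setminus J|}\chi_{I\setminus J}\,\partial_If$ at every point. Hence $\hat f(J)^2\le M^2\rho^{-d}\,\mathbb Ef^2$. Summing over $J$ proves the first claim.

For $k=2$, put $X_0=e_0=1$ and $e_i=X_i-p_i$. The $e_i$ are orthogonal, and $\mathbb Ee_i^2\ge\lambda$. We have $e=QX$ for an invertible matrix $Q$ whose rows have squared length at most 2. The inverse of the moment matrix is $Q^\top\mathrm{diag}(1/\mathbb Ee_i^2)\,Q$. Its trace is at most $2(n+1)/\lambda$. ∎

### A.8 Proof of Theorem 6

We build a smoothed network in which one node is almost exactly a linear combination of others. Let $m$ be large. The network will have $n=\mathrm{poly}(m)$ nodes. Unless stated otherwise, we add uniform noise from $[-1/(100n),1/(100n)]$ to the constant and linear coefficients of a base table. This changes each table by at most $0.01$.

**Simulating circuits.** We use the bundles of von Neumann (1956). A *bundle* is a set of $m$ nodes with the same parents and the same base table. It *encodes* $s\in\{-1,1\}$ if its average is within $0.1$ of $s/2$. By Hoeffding's inequality, a bundle with base table $x_j/2$ encodes $X_j$ except with probability $e^{-\Omega(m)}$.

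By the Weierstrass theorem, there is a fixed polynomial $h:[-1,1]^2\to[-0.6,0.6]$ that is within $0.01$ of $\mathrm{NAND}(s,s')/2$ whenever its arguments are within $0.1$ of $s/2$ and $s'/2$. Apply $h$ to the averages of two bundles, and use the result as the base table of a third. This simulates a NAND gate with failure probability $e^{-\Omega(m)}$. The degree of the table is an absolute constant.

So we can simulate any circuit of size $\mathrm{poly}(m)$ on earlier nodes. We can then append a single node whose conditional mean is within $0.02$ of half the circuit's output, provided no bundle has failed.

**An approximate linear relation.** Let $a$ be a root with base table 0. Put $\beta=1+1/(10m)$ and $\alpha_i=\beta^{-(i-1)}/m$, so that $\sum_i\alpha_i\le11$. We append nodes $z_1,\dots,z_{m^2}$ in turn. Put
$$R_i=X_a-\sum_{j\le i}\alpha_jX_{z_j},$$
and let $z_i$ be driven by a circuit that computes the sign of $R_{i-1}$.

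The rescaled error $\rho_i=R_i/\alpha_{i+1}$ satisfies $|\rho_0|=m$ and $\rho_i=\beta(\rho_{i-1}-X_{z_i})$. Suppose $m\le|\rho_{i-1}|\le2m$ and no bundle has failed. Then $|\rho_i|-|\rho_{i-1}|$ is at most 2 in absolute value, and its conditional mean is at most $-0.48+0.2<-1/4$.

Stop the process at the first bundle failure. Apply Azuma's inequality, with a union bound over the first and last steps of an excursion above $m$. With probability $1-e^{-\Omega(m)}$, no bundle fails and $|\rho_i|\le2m$ for all $i$. In that case $|R_{m^2}|\le2\beta^{-m^2}=e^{-\Omega(m)}$. Since always $|R_{m^2}|\le12$, for every value of the noise we have
$$\mathbb E\Big|X_a-\sum_i\alpha_iX_{z_i}\Big|\le e^{-\Omega(m)}.\tag{13}$$

**The two networks.** Append a last node $c$ with base table 0 and parents $z_1,\dots,z_{m^2}$. In the second network, $a$ is also a parent of $c$, with $\theta_{ca}$ uniform on $[-1/(100nm),1/(100nm)]$. Both networks satisfy the assumptions with the stated parameters.

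In the second network, replace the term $\theta_{ca}x_a$ by $\theta_{ca}\sum_i\alpha_ix_{z_i}$. By (13), the law of $N$ samples changes by at most $Ne^{-\Omega(m)}$ in total variation. The result is the first network with each $\theta_{cz_i}$ shifted by $\theta_{ca}\alpha_i$. These shifts change the law of the coefficients by at most $\sum_i\alpha_i/(2m)\le6/m$.

The total distance is at most $6/m+Ne^{-\Omega(m)}$. Since $m=n^{\Omega(1)}$, the theorem follows. ∎

### A.9 Proof of Corollary 1

One observational sample can be generated with $n$ successive black-box calls. Run Algorithm 1 with $\epsilon=1/2$ and failure probability $\delta/2$. Light nodes already receive their exact parents.

For a heavy terminal node $t$ with set $U$, use the black-box to estimate $\mathbb E[X_t\mid X_U=x_U]=r_t(x)$ within $w/5$. Do this at $x=\xi$ and at $x=\xi^{\{j\}}$ for each $j\in U$. By Hoeffding's inequality, $O(w^{-2}\log(n/\delta))$ samples per point suffice for all estimates to be correct with probability $1-\delta/2$.

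Keep $j$ when the two estimates differ by more than $w/2$. By part 1 of Theorem 3, this keeps exactly the parents. ∎

## B Sample and Time Complexity

Let $C\ge1$ be at least the constants in Theorems 2 and 4. Set
$$w=\frac{\delta\sigma}{4n^2M},\qquad\gamma=\Big(\frac{\delta\sigma^{k+2}}{4Cn^2M}\Big)^{2k+2},$$
$$\tau=\min\Big\{\frac\gamma8,\ \ \frac{\epsilon w^2}{17M^2},\ \ \frac{\epsilon\lambda'^2}{20nM},\ \ \Big(\frac{\delta(\lambda\sigma)^{k+1}w^2}{4Cn^2M^5}\Big)^{2^{k+2}}\Big\}.$$
We may first round $\lambda,\sigma,\epsilon,\delta$ down to powers of two and take $C$ to be an integer. Then all thresholds are rational.

**Sample Complexity.** There are at most $M^7$ moments to estimate. By Hoeffding's inequality, $N=O(M^2\tau^{-2}\log(M/\delta))$ samples are accurate with probability at least $1-\delta/4$, for every $\theta$.

**Time Complexity.** Each test is run at most $n^2$ times. The local test examines at most $M$ sets. The pruning test has at most $n$ rounds. Each round solves $O(M)$ linear programs with at most $M$ variables and $O(M^6)$ constraints, whose entries have polynomial bit length. Including the computation of the moments, the total time is at most $C\,(n/(\lambda\sigma\epsilon\delta))^{2^{O(k)}}$.
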